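# Lossless Coherent Quantum Filtering and a Sharp Order–Information Law for Stable Linear Quantum Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a classical Kalman filter keeps everything that past observations reveal about the plant. We determine when a coherent quantum filter can do the same. The plant is a stable, physically realizable linear quantum system with vacuum inputs, and its output consists of complete field channels. The loss of a filter is the part of the quantum mutual information between the plant and its past output that the filter fails to hold in the steady state. The answer depends on one integer $k$, read off the output spectral density. If $k=0$, which means that the output is pure, a linear filter of order at most that of the plant is lossless. If $k\ge1$, no filter with a steady-state density operator is lossless, whether linear or not, and loss $\varepsilon$ requires a filter entropy of order at least $\ln(1/\varepsilon)$. In this case the optimal loss over linear filters of order $q$ is $\exp(-\pi\sqrt{2q/k}+O(\ln q))$. The proofs use a one-parameter family of Kalman filters with complex coefficients.

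## I. Introduction

Coherent filtering is motivated by the wish to avoid the loss of quantum information in a measurement. Vladimirov and Petersen [1] start from this motivation, with the classical Kalman filter as their benchmark. They derive stationarity equations for a physically realizable (PR) filter of given order under a weighted mean square criterion. Related work builds observers by adding noise to a Kalman filter [2], tests linear observers against nonlinear variations [3], and designs coherent equalizers [4]. The Kalman filter, however, has a stronger property than optimality for one criterion. Its state, of the same dimension as that of the plant, is a sufficient statistic, so it serves all criteria at once. We ask whether a coherent filter with this property exists, and how large a filter must be to come close.

Part of the answer is known. If every field leaving the plant is accessible, a coherent quantum absorber [5], [6] purifies the plant and therefore loses nothing. For an oscillator with thermal losses, Miao, Danilishin and Chen [7] computed its entanglement with the past output by a parameter-dependent Wiener–Hopf equation, and optimized a single output mode. Sufficiency of quantum channels in general is due to Petz [8], and [9] gives a robust version. For general finite-dimensional states, mutual information cannot be approximately preserved by a compression whose size depends only on the reference dimension and the accuracy [10].

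We settle the question for all stable PR linear plants with vacuum inputs whose output consists of complete field channels. Any number of other channels may be inaccessible. Theorem 2 shows that a lossless filter with a steady state exists exactly when the output is pure, and it allows arbitrary nonlinear filters. For every other plant in this class, Theorem 3 gives the optimal loss of linear filters of order $q$ up to a polynomial factor, with no genericity assumption. Theorem 4 gives an explicit design whose guarantee involves only the dimensions. Our criterion concerns the state of the filter. We do not solve the fixed-order mean square problem of [1], where the estimate is carried by the filter output.

The tools include an integral formula for Gaussian entropy, recorded in [11], Holevo's commutation operator [12], and Nayak's argument for random access codes [13]. The clustered interpolation nodes follow the ideas of Newman [14] and Ganelius [15] in scalar rational approximation.

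## II. Physically Realizable Plant and Its Output Spectrum

As in [1], the plant has $n$ variables with $[x,x^{\rm T}]=2i\Theta_1$, $\det\Theta_1\neq0$, and a $p$-dimensional output:
$$
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw. \tag{1}
$$
The matrices are real and $A$ is Hurwitz. The input is in the vacuum state, with $dw\,dw^{\rm T}=(I+iJ_1)dt$, where $J_1$ is the canonical symplectic matrix. The PR conditions are
$$
A\Theta_1+\Theta_1A^{\rm T}+BJ_1B^{\rm T}=0,\qquad \Theta_1C^{\rm T}+BJ_1D^{\rm T}=0. \tag{2}
$$
We assume throughout that $y$ consists of complete channels, as in [16]:
$$
DD^{\rm T}=I_p,\qquad \Delta^2=-I_p,\qquad\text{where }\Delta:=DJ_1D^{\rm T}. \tag{3}
$$
Losses and thermal baths are modelled by channels absent from $y$. The plant is in its stationary regime, and $x$ stands for $x(0)$. Its real covariance matrix $P$ solves $AP+PA^{\rm T}+BB^{\rm T}=0$. Put
$$
Y(s):=D+C(sI-A)^{-1}B,\qquad S(s):=Y(s)Y(-s)^{\rm T},\qquad S_\theta:=S+i\theta\Delta .
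$$
Substitution of (2) gives
$$
Y(s)J_1Y(-s)^{\rm T}=\Delta. \tag{4}
$$
Thus, on $i\mathbb R\cup\{\infty\}$, the matrix $Y$ has full row rank, $S\succ0$ and $S_{\pm1}\succeq0$. The polynomial $\theta\mapsto\det S_\theta(s)$ has $p$ real roots there. The positive ones, $\nu_1,\dots,\nu_{p/2}$, are at least $1$, and they equal $1$ at $s=\infty$. By Rellich's theorem [17], they can be labelled analytically near every point, including $\infty$.

A *contact* is a point of $i\mathbb R\cup\{\infty\}$ together with a local branch $\nu_j$ that equals $1$ at this point but not identically. Repeated branches are counted separately. Let $k$ be the number of contacts.

**Lemma 1.** One has $k\le n$. Moreover, $k=0$ if and only if the output is *pure*, meaning that
$$
S(s)\Delta S(s)=\Delta\quad\text{for all }s. \tag{5}
$$

*Proof.* For $\theta$ slightly above $1$, each contact produces two zeros of $\det S_\theta(s)$. This function has at most $2n$ zeros, counted with multiplicity, so $k\le n$. If $k=0$, all $\nu_j$ equal $1$ near $\infty$. The negative roots at $s$ are $-\nu_j(-s)$, so $(iS^{-1}\Delta)^2=I$ near $\infty$. This is (5), which extends to all $s$ by rationality. Conversely, (5) forces all roots to be $\pm1$. ∎

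By (4), the output is pure whenever $Y$ is square, that is, when all channels are accessible.

## III. Coherent Filters and Their Information Loss

A *linear PR filter* of even order $q$ has variables with $[\xi,\xi^{\rm T}]=2i\Theta_2$, $\det\Theta_2\ne0$, and is described by
$$
d\xi=a\xi\,dt+b\,d\omega+e\,dy,\qquad a\Theta_2+\Theta_2a^{\rm T}+e\Delta e^{\rm T}+bJ_2b^{\rm T}=0. \tag{6}
$$
Here $a,b,e$ are real, $a$ is Hurwitz, and $\omega$ is an independent vacuum noise with Ito matrix $I+iJ_2$.

Let $\rho_T$ be the joint density operator of the plant at time $0$ and the output field on $[-T,0]$. A *general filter* is a family of channels (completely positive trace-preserving maps) $\Phi_T$ from this field to a fixed separable Hilbert space, such that $({\rm id}\otimes\Phi_T)\rho_T$ converges in trace norm to a steady state $\rho$ as $T\to\infty$. This includes (6), and also every nonlinear cascaded system that approaches a steady state.

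Write $\mathcal I$ for quantum mutual information, the relative entropy of a bipartite state with respect to the product of its marginals. The available information and the *loss* of a filter are
$$
\mathcal I_*:=\lim_{T\to\infty}\mathcal I(\rho_T),\qquad \varepsilon:=\mathcal I_*-\mathcal I(\rho). \tag{7}
$$
Monotonicity and lower semicontinuity of relative entropy [18] give $\varepsilon\ge0$. The filter is *lossless* if $\varepsilon=0$. We denote by $\varepsilon_q$ the infimum of the loss over linear PR filters of order $q$.

We use the following case of [9, Theorem 2.1, Remarks 2.2 and 2.4]. If a channel $\Phi$ on the field lowers $\mathcal I(\rho_T)$ by at most $\varepsilon$, then there is a channel $\mathcal R$ from the filter back to the field with
$$
\|({\rm id}\otimes\mathcal R\Phi)\rho_T-\rho_T\|_1\le2\sqrt\varepsilon. \tag{8}
$$
A filter with small loss can therefore imitate, at a given time, any other device fed by the same output. In this sense it is nearly optimal for all bounded criteria at once.

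## IV. A Family of Complex Kalman Filters

For $|\theta|<1$, define
$$
\langle f,g\rangle_\theta:=\tfrac{1+\theta}2\,\mathbf E(fg^\dagger)+\tfrac{1-\theta}2\,\mathbf E(g^\dagger f).
$$
The same formula gives semidefinite forms at $\theta=\pm1$. Clearly,
$$
\tfrac{1-\theta}{1-\theta'}\|f\|_{\theta'}^2\le\|f\|_\theta^2\le\tfrac{1+\theta}{1+\theta'}\|f\|_{\theta'}^2\qquad(\theta'\le\theta). \tag{9}
$$
On linear functionals of $w$, this inner product is the covariance produced by a classical complex white noise of intensity $I+i\theta J_1\succ0$.

Let $\mathcal Y$ be the Hilbert space of the variables $\int_0^\infty h(t)\,dy(-t)$ with square integrable complex rows $h$. By (2), the Gram matrix of $x$ is $P+i\theta\Theta_1$, and $x$ commutes with $\mathcal Y$. Let $\hat x_\theta$ be the entrywise $\theta$-orthogonal projection of $x$ onto $\mathcal Y$, and let $\Pi_\theta$ be the Gram matrix of $x-\hat x_\theta$.

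Since $Y$ has full row rank on the extended imaginary axis, Kalman–Bucy theory [19] applies. The substitution $\Pi_\theta=\Sigma_\theta+i\theta\Theta_1$ and (2) turn its Riccati equation into
$$
A\Sigma_\theta+\Sigma_\theta A^{\rm T}+BB^{\rm T}-(\Sigma_\theta C^{\rm T}+BD^{\rm T})(I+i\theta\Delta)^{-1}(C\Sigma_\theta+DB^{\rm T})=0. \tag{10}
$$
Here $\Sigma_\theta$ is the stabilizing Hermitian solution, and
$$
d\hat x_\theta=a_\theta\hat x_\theta\,dt+e_\theta\,dy,\qquad e_\theta:=(\Sigma_\theta C^{\rm T}+BD^{\rm T})(I+i\theta\Delta)^{-1},\qquad a_\theta:=A-e_\theta C. \tag{11}
$$

Define a self-adjoint contraction $\Lambda$ on $(\mathcal Y,\langle\cdot,\cdot\rangle_0)$ by $\langle\Lambda f,g\rangle_0=\frac12[f,g^\dagger]$. It anticommutes with $f\mapsto f^\dagger$, and $\langle f,g\rangle_\theta=\langle(I+\theta\Lambda)f,g\rangle_0$. For $g\in\mathcal Y$, the product $\langle x,g\rangle_\theta$ is independent of $\theta$. Hence
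$$
\hat x_\theta=(I+\theta\Lambda)^{-1}\hat x_0. \tag{12}
$$
No nonzero combination of the entries of $x$ belongs to $\mathcal Y$, because it would commute with $x$. Therefore $\Pi_\theta\succeq(1-|\theta|)\Pi_0\succ0$.

Let $V$ be a finite-dimensional space of linear functionals of the past of $y$ and $\omega$. Let $\Pi_\theta(V)$ be the Gram matrix of the residual of $x$ after projection onto $V$. With $\alpha$ ranging over nonzero complex rows, put
$$
\ell_V(\theta):=\ln\frac{\det\Pi_\theta(V)}{\det\Pi_\theta},\qquad \gamma_V(\theta):=\max_\alpha\frac{{\rm dist}_\theta(\alpha\hat x_\theta,V)^2}{\alpha\Pi_\theta\alpha^*},\qquad \varepsilon(V):=\frac14\int_{-1}^1\ell_V\,d\theta.
$$
Since $x-\hat x_\theta$ is orthogonal to $V$,
$$
\ln(1+\gamma_V)\le\ell_V\le n\gamma_V. \tag{13}
$$
For $0<\delta\le\delta_0\le1$, (9) gives $\ell_V(1-\delta)\le\ell_V(1-\delta_0)+n\ln(2\delta_0/\delta)$. Consequently,
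$$
\int_{1-\delta_0}^1\ell_V\,d\theta\le\delta_0\big(\ell_V(1-\delta_0)+2n\big). \tag{14}
$$
If $V$ is closed under adjoints, then $\ell_V$ is even.

**Theorem 1.** For the plant (1)–(3),
$$
\mathcal I_*=\frac14\int_{-1}^1\ln\frac{\det(P+i\theta\Theta_1)}{\det(\Sigma_\theta+i\theta\Theta_1)}\,d\theta<\infty.
$$
The loss of a linear PR filter is $\varepsilon(V)$, where $V$ is spanned by its stationary state variables. □

Thus a lossless linear filter has to contain all the Kalman filters (11) simultaneously.

Call a finite-dimensional space $V\subset\mathcal Y$ *recursive* if it is closed under adjoints and under the kernel shifts $h(\cdot)\mapsto h(\cdot+t)$, $t>0$.

**Lemma 2.** If $V$ is recursive and $q\ge\dim V$ is even, then $\varepsilon_q\le\varepsilon(V)$. If the commutator form is also nondegenerate on $V$, then $V$ is spanned by the state variables of a linear PR filter of order $\dim V$. □

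Both statements are proved in Appendix A.

## V. Existence of Lossless Filters

**Theorem 2.** Consider the plant (1)–(3).

(a) If the output is pure, there is a lossless linear PR filter of order at most $n$.

(b) If the output is not pure, every general filter has loss $\varepsilon>0$. The von Neumann entropy $H$ of its steady state satisfies
$$
H\ge\kappa_1\ln(1/\varepsilon)-\kappa_2,
$$
where $\kappa_1,\kappa_2>0$ depend only on the plant.

(c) If the output is not pure and all contacts are at $s=\infty$, the logarithmic order in (b) is attained. For every small $\varepsilon>0$, some linear PR filter has loss at most $\varepsilon$ and entropy $O(\ln(1/\varepsilon))$. □

Appendix E contains the proof. In part (b), the operator $\Lambda$ has absolutely continuous spectrum. By (12), the estimates $\hat x_\theta$ then involve infinitely many independent noisy degrees of freedom, and a filter with small loss has to store many of them.

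## VI. Dependence of the Loss on the Filter Order

**Theorem 3.** Suppose the plant (1)–(3) has $k\ge1$ contacts. Then, as $q\to\infty$ through even values,
$$
\ln\varepsilon_q=-\pi\sqrt{2q/k}+O(\ln q), \tag{15}
$$
with an implied constant depending on the plant. The lower bound holds for $\varepsilon(V)$ with any space $V$ of dimension at most $q$, recursive or not. □

The proof occupies Appendices B–D. The least order that achieves loss $\varepsilon$ is therefore asymptotic to
$$
\frac{k}{2\pi^2}\ln^2\frac1\varepsilon .
$$
For a given $k$, this leading term does not depend on the plant order, its temperature, its time constants, or the orders of tangency at the contacts. A weaker exponent can be guaranteed uniformly over all plants.

**Theorem 4.** For the plant (1)–(3) and any even $M\ge2$, let $V$ be spanned by the states of the filters (11) with
$$
\theta_j:=\tanh\frac{2j-M-1}{\sqrt M},\qquad j=1,\dots,M.
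$$
Then $\varepsilon_{nM}\le\varepsilon(V)\le n\exp(9-2\sqrt M)$. □

This is proved in Appendix F. The design needs $M/2$ Riccati equations of order $n$, followed by the realization step of Lemma 2.

## VII. Comparison with the Classical Kalman Filter

If the observations commute, so that $\Delta=0$ in place of (3), the parameter $\theta$ disappears from (10). The equation becomes the classical Riccati equation of [1, Section IX], and the family (11) collapses to one filter. This explains why order $n$ suffices classically.

For a contrasting example, take a thermal cavity with three input channels, of which the first is observed. With the inputs listed in conjugate pairs, let $\Theta_1=\Delta$ and
$$
A=C=-I_2,\qquad B=[\,I_2\ \ \sqrt2I_2\ \ {\rm diag}(1,-1)\,],\qquad D=[\,I_2\ \ 0\ \ 0\,].
$$
Then $S(s)=\frac{3-s^2}{1-s^2}I_2$, so there is one contact, at $\infty$. The poles $-\sqrt{1+2/(1\pm\theta)}$ of (11) fill a half-line. Also, $P=2I_2$ and $\Pi_\theta$ has the eigenvalues $\sqrt{(1\pm\theta)(3\pm\theta)}$, which gives $\mathcal I_*=\frac12\ln\frac{27}{16}$. No filter with a steady state holds all of this information. The optimal loss of linear filters with $N$ modes is $\exp(-2\pi\sqrt N+O(\ln N))$.

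## Appendix

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the plant. So does $\kappa>0$, whose value may change between occurrences.

### A. Proofs of Theorem 1 and Lemma 2

A Gaussian mode with symplectic eigenvalue $\nu$ has entropy
$$
\tfrac{\nu+1}2\ln\tfrac{\nu+1}2-\tfrac{\nu-1}2\ln\tfrac{\nu-1}2=1-\ln2+\frac14\int_{-1}^1\ln(\nu^2-\theta^2)\,d\theta.
$$
By Williamson's theorem, a Gaussian state with covariance $P'+i\Theta'$ therefore has entropy $\frac14\int_{-1}^1\ln(\det(P'+i\theta\Theta')/\det\Theta')\,d\theta$, plus $1-\ln2$ per mode (cf. [11]).

Let $V$ be spanned by finitely many modes commuting with $x$. The Schur determinant formula shows that their mutual information with the plant is
$$
\frac14\int_{-1}^1\ln\frac{\det(P+i\theta\Theta_1)}{\det\Pi_\theta(V)}\,d\theta. \tag{A1}
$$
This applies to the filter (6). Now let the modes exhaust the field on $[-T,0]$, and then let $T\to\infty$. Mutual information converges along increasing subalgebras [18], and $\Pi_\theta(V)$ decreases to $\Pi_\theta$. The integrands are bounded by $O(1)-n\ln(1-|\theta|)$. This proves the formula for $\mathcal I_*$, and subtracting (A1) completes the proof of Theorem 1.

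A recursive space has a self-adjoint basis $\xi=\int_0^\infty{\rm e}^{at}e\,dy(-t)$, with $a,e$ real and $a$ Hurwitz. Its commutation matrix $\Theta$ solves $a\Theta+\Theta a^{\rm T}+e\Delta e^{\rm T}=0$. If $\Theta$ is nonsingular, a change of basis makes it equal to any prescribed $\Theta_2$. This gives (6) with $b=0$.

In general, pad $(a,e)$ to order $q$ with undriven stable states. The determinant of $\Theta$ is rational in $(a,e)$ and is not identically zero. To see this, take $a={\rm diag}(-jI_2)_{j\le q/2}$, and let every block of $e$ equal a matrix $e'$ with $\det(e'\Delta e'^{\rm T})\ne0$. Then $\Theta=(1/(j+l))_{j,l}\otimes e'\Delta e'^{\rm T}$ is nonsingular. Hence $(a,e)$ is a limit of pairs that yield PR filters.

Finally, $\det\Pi_\theta(V)$ is the infimum over matrices $c$ of the Gram determinant of $x-c\xi$. It is therefore upper semicontinuous in $(a,e)$. Fatou's lemma and the integrable bound above give $\varepsilon_q\le\varepsilon(V)$. ∎

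### B. Reduction to the Contacts

Put $z=(1-s)/(1+s)$. Represent a linear functional by the Laplace transform of its kernel, multiplied by $(1+s)/\sqrt2$ and viewed as a row function of $z$. For functionals of $y$,
$$
\langle f,g\rangle_\theta=\int_{\mathbb T}fS_\theta g^*,
$$
where the integral uses normalized arc length on the unit circle $\mathbb T$. The past $\mathcal Y$ is spanned by the nonnegative powers of $z$, and the future by the negative powers.

Apply Rellich's theorem to $S^{-1/2}i\Delta S^{-1/2}$ near $z_0\in\mathbb T$. It gives a basis of analytic rows $v_j(z)$ and analytic functions $\lambda_j(z)$ such that, on $\mathbb T$,
$$
v_jS_\theta v_l^*=0\quad(j\ne l),\qquad v_jS_\theta v_j^*=1+\theta\lambda_j,\qquad -1\le\lambda_j\le1.
$$
At a contact, $\lambda_j=-1/\nu_j$ and $\nu_j=1+u^{2m}$ for an integer $m\ge1$. Here $u$ is a conformal coordinate with $u(z_0)=0$, real on $\mathbb T$, and with ${\rm Im}\,u>0$ outside $\mathbb T$. For $\theta=1-\delta\in[0,1)$,
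$$
1+\theta\lambda_j=(\delta+u^{2m})/\nu_j. \tag{B1}
$$
Complex conjugation gives $k$ *mirror contacts*, where $\lambda_j(z_0)=1$. Everything below applies to them with $\theta=\delta-1$.

Fix a small $\varrho>0$ such that the discs of radius $4\varrho$ about distinct contact and mirror points are disjoint, and the local data and plant transfer functions are analytic in them. A *root* of a contact is a zero $\zeta$ of (B1) with $|\zeta|>1$ and $d:=|\zeta-z_0|<\varrho$. Thus
$$
u(\zeta)=\delta^{1/(2m)}{\rm e}^{i\pi(2l-1)/(2m)}\quad\text{for some }1\le l\le m .
$$
For small $\varrho$, this gives $d\asymp|\zeta|-1\asymp\delta^{1/(2m)}$. Analytic continuation gives $v_j(\zeta)S_\theta(\zeta)=0$. Set
$$
f_\zeta(z):=\sqrt{d/\delta}\;\frac{v_j(\zeta)}{z-\zeta}.
$$

**Lemma 3.** Uniformly in $\theta\in[0,1)$, in the root $\zeta$, and in $V\subset\mathcal Y$,
$$
{\rm dist}_\theta(f_\zeta,V)^2\lesssim\gamma_V(\theta). \tag{B2}
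$$
There is $r>1$ such that, if $V$ contains all row polynomials of degree less than $N$, then
$$
\gamma_V(\theta)\lesssim\sum_\zeta{\rm dist}_\theta(f_\zeta,V)^2+\delta^{-1}r^{-2N}, \tag{B3}
$$
where the sum is over the roots of all contacts. □

*Proof of (B2).* Let $\chi$ be a scalar polynomial without zeros on $\mathbb T$ such that $\chi S$ is a polynomial. We may assume that it has no zeros in the discs above. Let $\tilde v$ be the Taylor polynomial of $v_j$ at $\zeta$ of degree $m$. Put $\zeta':=1/\bar\zeta$ and, for a fixed large integer $R$,
$$
g(z):=\sqrt{d/\delta}\;\frac{\tilde v(z)}{z-\zeta}\,\frac{\chi(z)}{\chi(\zeta)}\Big(\frac{\zeta-\zeta'}{z-\zeta'}\Big)^R .
$$
Both $f_\zeta-g$ and $gS_\theta$ are analytic for $|z|\ge1$ and vanish at $\infty$. Hence $f_\zeta-g$ is a functional of the future output, and its projection onto $\mathcal Y$ is $f_\zeta$.

By (1), such a functional is the sum of some $\alpha x$ and a functional of the future noise. Therefore $f_\zeta=\alpha\hat x_\theta$ and $\alpha\Pi_\theta\alpha^*\le\|g\|_\theta^2$. By (B1), $\tilde vS_\theta\tilde v^*\lesssim(d+|z-z_0|)^{2m}$ on $\mathbb T$. Thus
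$$
\|g\|_\theta^2\lesssim\frac{d^{2R+1}}\delta\int_{\mathbb T}(d+|z-z_0|)^{2m-2-2R}\lesssim1,
$$
which proves (B2).

*Proof of (B3).* Normalize $\alpha\Pi_\theta\alpha^*=1$, so that $|\alpha|\lesssim\delta^{-1/2}$. Let $h$ represent $\alpha\hat x_\theta$, and let $X$ represent $x$ as a functional of $w$. The error $g:=\alpha X-hY$ has unweighted $L^2$ norm at most $\delta^{-1/2}$.

Orthogonality of the error to $\mathcal Y$ means that the rational continuation of $\alpha X(I+i\theta J_1)Y^*-hS_\theta$ has no poles in $|z|\ge1$. Writing $h=\sum h_jv_j$ locally, we find that each $h_j(1+\theta\lambda_j)$ is analytic in a fixed exterior neighbourhood of $\mathbb T$.

In a small disc about any point of $\mathbb T$, only a contact at that point can make $1+\theta\lambda_j$ vanish for some $\theta\in[0,1)$. By compactness, there is $r>1$ such that all poles of $h$ in $|z|\le r^2$ are roots. Its principal parts there are sums of terms $c_\zeta v_j(\zeta)/(z-\zeta)$.

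The error has a realization of order $n$ with state matrix $a_\theta$. Let $\beta$ be the Blaschke product of degree $n$ whose poles correspond to the eigenvalues of $a_\theta$. Then $g/\beta$ contains only negative powers of $z$, so
$$
|g(z)|\le\delta^{-1/2}|\beta(z)|\,(|z|^2-1)^{-1/2}\qquad(|z|>1).
$$
By (4), $Y$ has an analytic right inverse near $\mathbb T$. Hence, near $\mathbb T$,
$$
|h(z)|\lesssim\delta^{-1/2}(|z|-1)^{-1/2} \tag{B4}
$$
whenever $z$ is at a distance $\gtrsim|z|-1$ from the poles of $\beta$.

There are at most $n$ such poles. We can therefore choose a circle of radius $\asymp d$ about $\zeta$ on which (B4) holds and which encloses no other root of the same contact. Cauchy's formula for $h_j$ gives $|c_\zeta|\lesssim\sqrt{d/\delta}$.

Likewise, choose a circle $|z|=r'\in[r,r^2]$ at a distance $\gtrsim1$ from the poles. After subtraction of the principal parts inside it, $h$ is analytic and $O(\delta^{-1/2})$ in $|z|\le r'$. Truncating the Taylor series of this remainder proves (B3). ∎

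### C. Interpolation Nodes

Fix a large constant $\tau_0$. For large $L$, put $M:=\lfloor(L-\tau_0)^2/\pi^2\rfloor$. For a contact with exponent $m$, define
$$
\tau_l:=L-\pi\sqrt l,\qquad u_l:=\exp(-\tau_l/m+i\varphi_l),\qquad l=1,\dots,M,
$$
where $\varphi_l$ alternates between $\frac\pi{2m}$ and $\pi-\frac\pi{2m}$. Let $G(u,u'):=\ln|(u-\overline{u'})/(u-u')|$ be the Green function of the upper half-plane.

**Lemma 4.** The nodes satisfy
$$
\sum_{l'\ne l}G(u_l,u_{l'})\le L-\tau_l+O(\ln L). \tag{C1}
$$
Suppose ${\rm Im}\,u>0$, $|u|\asymp{\rm e}^{-\tau/m}$ with $0\le\tau\le L$, and $\arg u$ is within $O(|u|)$ of $[\frac\pi{2m},\pi-\frac\pi{2m}]$. Then
$$
\sum_lG(u,u_l)\ge L-\tau-O(\ln L+L|u|). \tag{C2}
$$

*Proof.* Changing $\tau$ by $O(1)$, write $u={\rm e}^{-\tau/m+i\psi}$. If this moves $\tau$ outside $[0,L]$, then (C2) is trivial. We have
$$
G(u,{\rm e}^{-\sigma/m+i\varphi})=\frac12\ln\frac{\cosh\frac{\sigma-\tau}m-\cos(\psi+\varphi)}{\cosh\frac{\sigma-\tau}m-\cos(\psi-\varphi)}=2\sum_{j\ge1}\frac{\sin j\psi\,\sin j\varphi}{j}\,{\rm e}^{-j|\sigma-\tau|/m}.
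$$
This kernel decreases with $|\sigma-\tau|$ and is at most $\ln\coth\frac{|\sigma-\tau|}{2m}$. Its integral over $\sigma\in\mathbb R$ is $2m\min(\psi,\varphi)(\pi-\max(\psi,\varphi))$. The integrals for the two values of $\varphi_l$ add up to $\pi^2$ when $\psi$ lies between them, and to $\pi^2-O(|u|)$ in the setting of (C2).

Cap the kernel at a large multiple of $\ln L$. This changes its integral by $O(1/L)$. It leaves the terms of (C1) unchanged, because $|\tau_l-\tau_{l'}|\gtrsim1/L$. The capped kernel has total variation $O(\ln L)$.

For each parity of $l$, the counting function of the $\tau_l$ differs by $O(1)$ from the integral of the density $(L-\sigma)/\pi^2$ on $[\tau_0,L]$. The capped sums therefore equal the corresponding integrals up to $O(\ln L)$.

Compare this density with the constant $(L-\tau)/\pi^2$ on $\mathbb R$. It exceeds the constant by at most $|\sigma-\tau|$, and falls short of it by at most $|\sigma-\tau|+L\mathbf 1_{\sigma<\tau_0}$. Against the kernel, these two terms integrate to $O(1)$ and $O(L|u|)$, respectively. Both estimates follow. ∎

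### D. Proof of Theorem 3

**Upper bound.** For each contact, take a Möbius map from the exterior of $\mathbb T$ onto the upper half-plane that agrees with $u$ to first order at $z_0$. Let $z_l$ be the preimages of the nodes $u_l$, and put $z_l':=1/\bar z_l$.

Let $\tilde v$ be a Taylor polynomial of $v_j$ at $z_0$, of degree $O(L)$, with error at most ${\rm e}^{-2L}$ for $|z-z_0|\le\varrho$. On $\mathbb T$ it is bounded by ${\rm e}^{O(L)}$.

Let $V$ be spanned by the fractions $\tilde v(z_l)/(z-z_l)$ for all contacts, their adjoints, and all row polynomials of degree less than a sufficiently large multiple of $L$. This space is recursive, and
$$
\dim V\le2kL^2/\pi^2+O(L). \tag{D1}
$$

Let $\delta={\rm e}^{-2\tau}$ with $0\le\tau\le L$, and let $\zeta$ be a root. Replacing $v_j(\zeta)$ by $\tilde v(\zeta)$ changes $f_\zeta$ by $O({\rm e}^{\tau-2L})$ in norm. Call the result $\tilde f$. If $\zeta$ is a node of its contact, then $\tilde f\in V$.

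Otherwise, choose a set $\mathcal J$ of $m$ indices with $|z_l-z_0|\asymp d$. This is possible because the gaps between the $\tau_l$ are at most $\pi$. With $N$ a large multiple of $\lceil L\rceil$, define
$$
g(z):=\sqrt{d/\delta}\;\frac{\tilde v(z)}{z-\zeta}\Big(\frac{z+z_0}{\zeta+z_0}\Big)^{N}\prod_{l=1}^M\frac{\zeta-z_l}{z-z_l}\prod_{l\notin\mathcal J}\frac{z-z_l'}{\zeta-z_l'}.
$$
Partial fractions show that $g-\tilde f\in V$. On $\mathbb T$, the two products together have modulus
$$
\lesssim{\rm e}^{-U}\Big(\frac d{d+|z-z_0|}\Big)^m,
$$
where $U$ is the sum in (C2) at the Möbius image of $\zeta$. This image is $u(\zeta)(1+O(d))$, so (C2) applies.

The roots approach $z_0$ nontangentially, so $|\zeta+z_0|\ge2+\kappa d$. Consequently, on $\mathbb T$,
$$
\Big|\frac{z+z_0}{\zeta+z_0}\Big|^{2N}\tilde vS_\theta\tilde v^*\lesssim{\rm e}^{-\kappa Nd}(d+|z-z_0|)^{2m}.
$$
For $|z-z_0|\le\varrho$ this follows from (B1). Elsewhere, the factor $|(z+z_0)/2|^{2N}$ absorbs the growth of $\tilde v$.

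Integration gives $\|g\|_\theta^2\lesssim{\rm e}^{-2U-\kappa Nd}$. For large $N/L$, the term $\kappa Nd$ absorbs the error $O(Ld)$ in (C2). By (B3),
$$
\gamma_V(1-\delta)\le L^{O(1)}{\rm e}^{-2L}/\delta\qquad({\rm e}^{-2L}\le\delta\le1).
$$
Now (13) and (14) yield
$$
\varepsilon(V)\le L^{O(1)}{\rm e}^{-2L}. \tag{D2}
$$
By (D1), we can have $\dim V\le q$ with $L=\pi\sqrt{q/(2k)}-O(1)$. Lemma 2 gives the upper bound in (15).

**Lower bound.** Let $\dim V\le q$. Deleting the $\omega$-components of its elements does not increase $\varepsilon(V)$, so assume $V\subset\mathcal Y$.

Fix $\varrho_1>0$ so that $|u|\le2\varrho_1$ implies $|z-z_0|<\varrho$ at every contact and mirror contact. Take $\tau_0$ large enough that $|u_l|\le\varrho_1/2$. Define a linear map $\mathcal M:\mathcal Y\to L^2(\mathbb R)^{2k}$ with one component for each contact and mirror contact. For $h=\sum h_jv_j$, that component is $u^mh_j\mathbf 1_{|u|<\varrho_1}$. Since $1+\theta\lambda_j\ge1-|\lambda_j|\gtrsim u^{2m}$,
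$$
\|\mathcal Mh\|\lesssim\|h\|_\theta\quad\text{uniformly in }|\theta|<1. \tag{D3}
$$

Fix $\sigma\in[0,1]$. The point $u_l{\rm e}^{-\sigma/m}$ equals $u(\zeta)$ for a root $\zeta$ corresponding to $\delta_l:={\rm e}^{-2(\tau_l+\sigma)}$. Consider the Cauchy kernel
$$
g(u):=\sqrt d\;\frac{u'(\zeta)\,u(\zeta)^m}{u-u(\zeta)},\qquad u\in\mathbb R,
$$
placed in the component of its contact. Its norm is $\asymp{\rm e}^{-\tau_l}$, and there are $2kM$ such vectors.

On $|u|<\varrho_1$, every component of $\sqrt{\delta_l}\,\mathcal Mf_\zeta-g$ extends to a uniformly bounded analytic function in $|u|<2\varrho_1$. On $|u|>\varrho_1$, the kernel $g$ has a geometric expansion in $1/u$ with ratio at most $1/2$.

Let $W$ be spanned by $\mathcal MV$ and, in every component, by $u^{j-1}\mathbf 1_{|u|<\varrho_1}$ and $u^{-j}\mathbf 1_{|u|>\varrho_1}$ for $1\le j\le\lceil3L\rceil$. Then $\dim W\le q+O(L)$. By (B2) and (D3),
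$$
{\rm dist}(g,W)^2\lesssim\delta_l\,\gamma_V(\pm(1-\delta_l))+{\rm e}^{-4L}, \tag{D4}
$$
with the minus sign for mirror contacts.

By the Cauchy determinant formula, the distance from one of the vectors $g$ to the span of the others is $\|g\|\exp(-\sum_{l'\ne l}G(u_l,u_{l'}))$. By (C1), this is at least $L^{-O(1)}{\rm e}^{-L}$. The inverse squares of these distances are the diagonal entries of the inverse Gram matrix. Hence the least eigenvalue of the Gram matrix is at least $L^{-O(1)}{\rm e}^{-2L}$.

Choose $L=\pi\sqrt{q/(2k)}+O(1)$ so that $2kM>\dim W$. Some combination of the vectors $g$, with a unit coefficient vector, is then orthogonal to $W$. By the Cauchy–Schwarz inequality, the sum of the left-hand sides of (D4) is at least the least eigenvalue of the Gram matrix. Since $\ell_V\ge\frac12\min(\gamma_V,1)$ and $\delta_l\ge{\rm e}^{-2L}$, it follows that
$$
\sum_{l=1}^M\delta_l\big(\ell_V(1-\delta_l)+\ell_V(\delta_l-1)\big)\ge L^{-O(1)}{\rm e}^{-2L}.
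$$
Integrate over $\sigma\in[0,1]$. Each of the $M$ summands contributes at most $2\varepsilon(V)$, so $\varepsilon(V)\ge L^{-O(1)}{\rm e}^{-2L}$. ∎

### E. Proof of Theorem 2

**Part (a).** Let $\mathsf P_+$ and $\mathsf P_-$ be the unweighted projections onto the past and the future. On $\mathcal Y$, put $\mathsf Tf:=\mathsf P_+(fS)$ and $\mathsf Jf:=f\,i\Delta$. Then $\Lambda=\mathsf T^{-1}\mathsf J$ is invertible. By (5),
$$
\mathsf{TJT}f=\mathsf Jf-\mathsf P_+\big(\mathsf P_-(fS)\,i\Delta S\big).
$$
The map $f\mapsto\mathsf P_-(fS)$ has rank at most $n$, because the past and the future are correlated only through $x$. Hence $I-\Lambda^2$ has rank at most $n$.

If $\Lambda g=\pm g$, then $\|g\|_{\mp1}=0$, and so $\langle x,g\rangle_0=\langle x,g\rangle_{\mp1}=0$. Thus the entries of $\hat x_0$ lie in the range of $I-\Lambda^2$. By (12), the span $V$ of the entries of all $\hat x_\theta$ is a $\Lambda$-invariant subspace of this range.

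The space $V$ is recursive by (11), and $\varepsilon(V)=0$. The commutator form is nondegenerate on it because $\Lambda$ is injective. Lemma 2 supplies the filter.

**Part (b).** We prove the following claim. There are $\eta,\kappa,\varepsilon_0>0$ such that, whenever a channel $\Phi$ satisfies
$$
\mathcal I_*-\mathcal I(({\rm id}\otimes\Phi)\rho_T)\le\varepsilon\quad\text{with }0<\varepsilon\le\varepsilon_0,
$$
every projection $Q$ of probability at least $1-\eta$ in the filter state obeys
$$
\ln(1+{\rm rank}\,Q)\ge\kappa\ln(1/\varepsilon). \tag{E1}
$$

By lower semicontinuity, the claim extends to a steady state with loss less than $\varepsilon$ and a projection of probability greater than $1-\eta$. A projection of finite rank with such a probability always exists, so the loss cannot vanish. If $H<\infty$, take the projection onto the eigenvalues not less than ${\rm e}^{-(H+1)/\eta}$. Its rank is at most ${\rm e}^{(H+1)/\eta}$, and its probability exceeds $1-\eta$ by Markov's inequality. Thus (E1) implies (b).

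*Step 1: continuous spectrum.* For a real row $\alpha$, let $\mu$ be the spectral measure of $\Lambda$ associated with $\alpha\hat x_0$. It is symmetric about $0$, and (12) gives
$$
\alpha(P-\Sigma_\theta)\alpha^{\rm T}=\int\frac{d\mu(\lambda)}{1+\theta\lambda}.
$$
The stabilizing solution of (10) is semialgebraic in $\theta$, so the Cauchy transform of $\mu$ is algebraic. By Stieltjes inversion, $\mu$ has an analytic density outside a finite set.

If this density vanished for all $\alpha$, the entries of all $\hat x_\theta$ would span a finite-dimensional space with zero loss. This contradicts Theorem 3. We can therefore fix $\alpha$ so that the density is bounded away from zero on a closed interval $\mathcal K\subset(0,1)$ with centre $\lambda_0$.

*Step 2: many noisy variables.* Fix $\lambda_1\in(\lambda_0,1)$ and put $\psi(\lambda):=1-(\lambda^2-\lambda_0^2)^2$. Shrink $\mathcal K$ and choose $\theta_0\in(0,\frac12]$ so that
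$$
\max_{\lambda_1\le|\lambda|\le1}\psi<(1-\theta_0^2)^3\min_{\mathcal K}\psi. \tag{E2}
$$
For positive integers $K,N$, take $3KN$ equally spaced points $\theta_l$ spanning $[\theta_0/2,\theta_0]$. For real polynomials $\phi$ of degree less than $N$, put
$$
r(\lambda):=\frac{\psi(\lambda)^{KN}\phi(\lambda^2)}{\prod_l(1-\theta_l^2\lambda^2)} .
$$
Expansion in Legendre polynomials bounds $|\phi(\lambda^2)|$ for $|\lambda|\le2/\theta_0$ by ${\rm e}^{O(N)}$ times its $L^2(\mathcal K)$ norm, with a constant independent of $K$. By (E2), we can fix $K$ so that at least half of $\int r^2d\mu$ comes from $|\lambda|\le\lambda_1$, for all $N$ and $\phi$.

The functions $r$ are real and even. The variables $g=r(\Lambda)\alpha\hat x_0$ therefore form an $N$-dimensional real space of self-adjoint variables, on which
$$
\langle(I-|\Lambda|)g,g\rangle_0\ge\kappa_0\|g\|_0^2,\qquad\kappa_0:=(1-\lambda_1)/2.
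$$
Choose a basis $g_1,\dots,g_N$ that is orthonormal for the form on the left. Then $\|g_j\|_0^2\le1/\kappa_0$.

Each $r$ is strictly proper, and equal spacing gives $\prod_{l'\ne l}|\theta_l-\theta_{l'}|\ge{\rm e}^{-O(N)}$. By partial fractions and (12), every $g_j$ is a combination of the variables $\alpha\hat x_{\pm\theta_l}$ whose coefficients have total modulus at most ${\rm e}^{O(N)}$.

*Step 3: independent bits.* Since $|\Lambda|\pm\Lambda\succeq0$, the operator $|\Lambda|$ is an admissible quantum covariance. The state of the past output is thus a mixture of displaced Gaussian states, where the displacement is a classical centred Gaussian process with covariance $I-|\Lambda|$.

Let $s_j$ be the sign of the displacement of $g_j$. The $s_j$ are independent fair signs, and $\mathbf E(s_jg_j)=\sqrt{2/\pi}$. Conditioning on them produces $2^N$ states, each dominated by $2^N$ times the actual state. Their restrictions to $[-T,0]$ are therefore density operators, to which $\Phi$ can be applied.

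*Step 4: recovery of the Kalman estimates.* We may enlarge $T$, letting $\Phi$ ignore the added interval. For each $\theta=\pm\theta_l$, truncate the kernel of $\alpha\hat x_\theta$ in time, and clip the real and imaginary parts of the resulting variable at $\varepsilon^{-1/8}$. For large $T$, this gives a bounded operator $Z$ of the field on $[-T,0]$ with
$$
\|Z\|_\infty\le2\varepsilon^{-1/8},\qquad\|Z-\alpha\hat x_\theta\|_0\lesssim\varepsilon^{1/8}.
$$
Let $\Psi$ be the dual of the channel $\mathcal R\Phi$ in (8). The two states in (8) have the same Gaussian plant marginal. Clipping $\alpha x$ at $\varepsilon^{-1/4}$ therefore gives
$$
|\langle\alpha x,\Psi(Z)-Z\rangle_\theta|\lesssim\varepsilon^{1/4}\|Z\|_\infty.
$$
The Kadison–Schwarz inequality and (8) give $\|\Psi(Z)\|_\theta^2\le\|Z\|_\theta^2+2\sqrt\varepsilon\|Z\|_\infty^2$. Hence
$$
\|\alpha x-\Psi(Z)\|_\theta^2\le\|\alpha x-Z\|_\theta^2+O(\varepsilon^{1/8}). \tag{E3}
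$$

For linear variables $f$ and $g=g^\dagger$, Gaussianity gives $\langle f,{\rm e}^{ig}\rangle_\theta=-i\langle f,g\rangle_\theta\,\mathbf E\,{\rm e}^{-ig}$. Thus $\alpha(x-\hat x_\theta)$ is orthogonal to the Weyl operators of the past output, and by density to all its bounded operators. Subtracting its squared norm from both sides of (E3), and using $|\theta|\le\frac12$, we obtain
$$
\|\Psi(Z)-\alpha\hat x_\theta\|_0\lesssim\varepsilon^{1/16}.
$$

*Step 5: counting.* Form the combinations from Step 2 with the operators $Z$ in place of $\alpha\hat x_\theta$, and take their self-adjoint parts $Z_j$. Then
$$
\|Z_j\|_\infty\le{\rm e}^{O(N)}\varepsilon^{-1/8},\qquad\|Z_j-g_j\|_0+\|\Psi(Z_j)-g_j\|_0\le{\rm e}^{O(N)}\varepsilon^{1/16}.
$$
Take $N=\lfloor\kappa\ln(1/\varepsilon)\rfloor$, with $\kappa$ and $\varepsilon_0$ small. The filter observables $F_j:=\mathcal R^\dagger(Z_j)$ satisfy
$$
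\mathbf E(s_jF_j)\ge\tfrac12,\qquad\mathbf EF_j^2\le\mathbf E\Psi(Z_j^2)\le2/\kappa_0.
$$
Clip $F_j$ at $8/\kappa_0$ and divide by this number. The result has norm at most $1$ and correlation at least $\kappa_0/32$ with $s_j$. Compressing it by $Q$ changes the correlation by at most $2\sqrt\eta$. Put $\sqrt\eta:=\kappa_0/128$.

The range of $Q$, together with one failure flag, is now a memory from which any chosen $s_j$ can be guessed with probability at least $\frac12+\kappa_0/128$. We conclude as in [13]. By Fano's inequality, each $s_j$ has mutual information $\gtrsim1$ with this memory. By independence and strong subadditivity, the sum of these quantities is at most the information about all the signs, which is at most $\ln(1+{\rm rank}\,Q)$. This proves (E1).

**Part (c).** Enlarge the space $V$ of (D2) to contain all row multiples of the fractions $1/(z-z_l)$ and $1/(z-\bar z_l)$. The new space is recursive and invariant under $\mathsf J$, so the commutator form is nondegenerate on it. By Lemma 2, it defines a PR filter with loss at most ${\rm e}^{-L}$ for large $L$.

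The underlying space of scalar functions has an orthonormal Takenaka–Malmquist basis. For $O(L)$ of its members $\phi$, we have $|\phi|=1$ on $\mathbb T$. For each of the others, $|\phi|^2$ is the Poisson kernel at $1/\bar z_l$ or $1/z_l$.

Let $v$ run through an orthonormal basis of the rows with $v\,i\Delta=v$. The functions $\phi v/\sqrt2$ represent canonical annihilation operators of the filter. Their mean photon numbers are $\frac12\int_{\mathbb T}|\phi|^2\,vS_{-1}v^*$.

The smooth nonnegative function $vS_{-1}v^*$ vanishes at $z=-1$, so it is $O(|z+1|^2)$. All contacts are at this point. The photon number associated with $z_l$ is therefore $O(|z_l+1|)=O({\rm e}^{-\tau_l/m})$. The entropy of a mode is at most a constant times the square root of its mean photon number. By subadditivity,
$$
H\lesssim L+\sum_{\rm contacts}\sum_l{\rm e}^{-\tau_l/(2m)}\lesssim L .
$$
Taking $L=\ln(1/\varepsilon)$ finishes the proof. ∎

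### F. Proof of Theorem 4

The space $V$ is recursive and has dimension at most $nM$, so Lemma 2 gives the first inequality. Write $\theta=\tanh\tau$ and $\theta_j=\tanh\tau_j$. The $\tau_j$ have spacing $h=2/\sqrt M$. At the nodes, $\gamma_V=0$. For any other $\tau\in(0,\sqrt M]$, let $\tau_*$ be a nearest node, with corresponding parameter $\theta_*$, and put
$$
\beta(\mu):=\prod_{\tau_j\ne\tau_*}\frac{\mu-{\rm e}^{-\tau_j}}{\mu+{\rm e}^{-\tau_j}},\qquad r(\lambda):=\frac{\beta(\mu)+\beta(\mu)^{-1}}2,\qquad\mu^2=-\frac{1+\lambda}{1-\lambda}.
$$
Since $\beta(-\mu)=1/\beta(\mu)$, the function $r$ is rational in $\lambda$. Its poles are simple and lie at $-1/\theta_j$ for $\theta_j\ne\theta_*$. Also, $|r|\le1$ on $[-1,1]$ and $|r(-1/\theta)|\ge1/(2|\beta({\rm e}^{-\tau})|)$.

By (12) and partial fractions, the entries of
$$
\hat x_\theta-\frac{r(\Lambda)}{r(-1/\theta)}(\hat x_\theta-\hat x_{\theta_*})
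$$
belong to $V$. The operator $r(\Lambda)$ is a contraction in the $\theta$-norm. Two applications of (9) give
$$
\|\alpha(\hat x_\theta-\hat x_{\theta_*})\|_\theta^2=\|\alpha(x-\hat x_{\theta_*})\|_\theta^2-\alpha\Pi_\theta\alpha^*\le({\rm e}^{2|\tau-\tau_*|}-1)\,\alpha\Pi_\theta\alpha^* .
$$
Hence $\gamma_V(\theta)\le4({\rm e}^h-1)|\beta({\rm e}^{-\tau})|^2$.

At least $M/2$ nodes lie below $\tau_*$. Since $\ln\coth(t/2)\ge2{\rm e}^{-t}$ for $t>0$,
$$
-\ln|\beta({\rm e}^{-\tau})|\ge2\sum_{l=1}^{M/2}{\rm e}^{-(l+1/2)h}\ge\sqrt M\,{\rm e}^{-3/\sqrt M}\big(1-{\rm e}^{-\sqrt M}\big)\ge\sqrt M-3-{\rm e}^{-1}.
$$
With $h\le\sqrt2$, this gives $\gamma_V(\theta)\le10500\,{\rm e}^{-2\sqrt M}$. Finally, apply (13) and (14) with $\delta_0=1-\tanh\sqrt M\le2{\rm e}^{-2\sqrt M}$ to obtain
$$
\varepsilon(V)\le5252\,n\,{\rm e}^{-2\sqrt M}<n\,{\rm e}^{9-2\sqrt M}.\qquad\blacksquare
$$
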